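\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\Mcal}{\mathcal M}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RG}{R^{\epsilon\text{-}\textsc{Greedy}}}
\newcommand{\bp}{\noindent\textbf{Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Regret Analysis for Spectrum Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of learning an assignment of radio channels to interfering links. For i.i.d.\ radio conditions, Lelarge, Proutiere and Talebi showed that an $\epsilon$-greedy policy has logarithmic regret. The known analyses of this policy have two stages: every (link, channel) pair is shown to be sampled often, and the estimates are then controlled given the sample sizes. We replace both stages by one inequality, which says that an exponential of the estimation error contracts in expectation in every slot. The resulting proof takes half a page and quotes no concentration inequality. It gives the original theorem with its constant, and identifies the regret up to a bounded term. A vector form of the same argument improves the bound by a factor proportional to the number of links. We also give a direct proof of the accompanying regret lower bounds, and comment on the adversarial setting.
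\end{abstract}

\section{Introduction}

In a wireless network with many available channels, throughput depends on giving each link a channel that is good for it and is not used by its interfering neighbours. The quality of a channel on a link can be measured only by transmitting on it, so learning the best allocation costs throughput. Lelarge, Proutiere and Talebi \cite{LPT} model this task as a linear bandit problem whose actions are the feasible allocations, and measure the cost by the {\it regret}.

Their work contains several results. The one we take as its main theorem, and our target, is the performance guarantee in the stochastic setting \cite[Theorem 4]{LPT}. Consider $n$ links, and a policy that in slot $t$ explores one of $A$ fixed allocations with probability $\min(1,d/t)$ and otherwise uses the empirically best allocation. The theorem states that for some $d>10An^2/\Delta_{\min}^2$ the regret over $T$ slots is at most $10An^2\Delta_{\max}\Delta_{\min}^{-2}\log T+O(1)$. Here $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest losses of a sub-optimal allocation.

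The difficulty is that the number of samples behind each estimate is random and depends on the samples themselves. Our proof never estimates this number. Our contributions are as follows.
\begin{itemize}
\item In the stochastic setting:\\
(a) We prove the main theorem by a single contraction inequality (Theorem~\ref{thm:main}). The whole proof consists of Section~\ref{sec:static} and Appendix~\ref{app:main}, which do not depend on our other results.\\
(b) We use the same idea to replace $10n^2$ by $2n$ in the bound (Theorem~\ref{thm:vector}).\\
(c) We derive the lower bounds \cite[Theorems 2 and 5]{LPT} from Jensen's inequality, without the theory of controlled Markov chains (Theorems~\ref{thm:lb} and~\ref{thm:lb2}).
\item In the adversarial setting we claim no simplification. We record the standard short proof for \textsc{ColorBand-1}, and show that the bound for \textsc{ColorBand-2} fails for some of the sampling distributions that its description allows.
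\end{itemize}

{\bf Related work.} The proof in \cite{LPT} follows that of Auer, Cesa-Bianchi and Fischer \cite[Theorem 3]{ACF}. It splits a deviation event according to the number of samples and chooses a threshold for this number. Above the threshold it applies Hoeffding's inequality to each sample size and sums the results. Below the threshold it introduces the number of exploration samples, computes its mean and variance, and applies Bernstein's inequality. The shortest route we know from existing tools uses the deviation bound of Combes and Proutiere \cite[Lemma 4.3]{CP}. That bound removes the sum over sample sizes, but it needs a lower bound on the sample size, so the threshold and the second tail estimate remain. Recent analyses of $\epsilon$-greedy policies, such as \cite{SM}, still count the exploration samples separately.

The exponential process that we use is classical; see \cite{CP,SRR} for its use in bandit problems. A related idea, bounding a self-normalized deviation through the Laplace transform of the normalizer, appears in \cite{BT}. What we add is to keep the strictly negative drift of the process and to average it over the random choice of allocation in the same slot. This removes the threshold, the exploration count and both tail inequalities. We have not seen $\epsilon$-greedy analyzed in this way.

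The lower bounds are deduced in \cite{LPT} from a general theorem of Graves and Lai \cite{GL}. Our proof is a small variation on the short argument of Garivier, M\'enard and Stoltz \cite{GMS}. Their data-processing step is replaced by Jensen's inequality, which amounts to the Donsker--Varadhan inequality with a logarithmic test function. The final passage to a subsequence is standard, see e.g.\ \cite{SMM}. Finally, index policies have better guarantees than $\epsilon$-greedy for this problem \cite{KWAS,CTPL}. The improvement in (b) concerns only the policy of \cite{LPT}.

\section{Models and Objectives}

\subsection{Network and interference model}

We use the model of \cite{LPT}. There are $n$ links, $c$ channels, and a conflict graph $G$ on the links. A {\it matching} is a set of pairs $e=(i,j)\in[n]\times[c]$ that gives each link at most one channel and never gives the same channel to two neighbours in $G$. We identify a matching with its indicator $M\in\{0,1\}^{n\times c}$, write $\Mcal$ for the set of all matchings, and put $M\bullet r=\sum_eM_er_e$. Every subset of a matching, including the empty set, is a matching. Let $L\le n$ be the largest size of a matching. Under {\it full interference}, meaning that $G$ is complete, $L=\min(n,c)$.

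\subsection{Fading}

Using pair $e$ in slot $t$ yields a reward $r_e(t)\in[0,1]$. In the {\it stochastic setting}, the rewards are independent across pairs and slots, and $mr_e(t)$ has law $\mathrm{Bin}(m,\theta_e)$. Here $m$ is the number of packets per slot and $\theta\in\Theta=[0,1]^{n\times c}$ is unknown. In the {\it adversarial setting}, the rewards form an arbitrary fixed sequence.

\subsection{Channel allocations and objectives}

In slot $t$ a policy $\pi$ draws a matching $M(t)$ from a distribution determined by its past choices and observations. It then observes $(r_e(t))_{e\in M(t)}$ under {\it semi-bandit feedback}, and only $M(t)\bullet r(t)$ under {\it bandit feedback}. Let $\Fcal_t$ be the history of choices and observations up to the end of slot $t$. In the stochastic setting, $r(t)$ is independent of $(\Fcal_{t-1},M(t))$. The regret is
$$
R^\pi(T)=\max_{M\in\Mcal}\EE\sum_{t=1}^T(M-M(t))\bullet r(t).
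$$

\section{Optimal Static Allocation}\label{sec:static}

Consider the stochastic setting. As in \cite{LPT}, the maximizer $M^\star$ of $M\bullet\theta$ is assumed to be unique. Put
$$
\mu^\star=M^\star\bullet\theta,\qquad \Delta^M=\mu^\star-M\bullet\theta,\qquad \Delta_{\min}=\min_{M\ne M^\star}\Delta^M,\qquad \Delta_{\max}=\max_M\Delta^M .
$$
The empty matching shows that $\Delta_{\max}=\mu^\star$. Removing one pair from $M^\star$ shows that $\Delta_{\min}\le1$. The following familiar observation says that $M^\star$ stays optimal under small estimation errors.

\begin{lemma}\label{lem:stab}
If some $M\ne M^\star$ maximizes $M\bullet r$ over $\Mcal$, then $\|r-\theta\|_\infty\ge\Delta_{\min}/(2L)$ and $\|r-\theta\|_2\ge\Delta_{\min}/\sqrt{2L}$.
\end{lemma}

Indeed, $(M-M^\star)\bullet(r-\theta)\ge\Delta^M\ge\Delta_{\min}$, and $M-M^\star$ has at most $2L$ non-zero entries, each equal to $\pm1$.

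\section{Stochastic Bandit Problem}

We first state the lower bound and then turn to the $\epsilon$-\textsc{Greedy} policy. The proofs are in the appendices.

\subsection{Semi-bandit feedback}

\subsubsection{Asymptotic regret lower bound}

Let $T_M(T)$ be the number of slots up to $T$ in which $M$ is selected. A policy is {\it uniformly good} if, under every parameter in $\Theta$, every matching $M$ that is sub-optimal for that parameter satisfies $\EE[T_M(T)]=o(T^\gamma)$ for all $\gamma>0$. The parameters that cannot be told from $\theta$ by playing $M^\star$, but under which $M^\star$ is sub-optimal, form the set
$$
B(\theta)=\Big\{\lambda\in\Theta:\ \lambda_e=\theta_e\text{ for all }e\in M^\star,\ \ \max_{M\in\Mcal}M\bullet\lambda>\mu^\star\Big\}.
$$
Let $p(\cdot\,;M,\theta)$ be the law of the feedback when $M$ is selected, and let $\kl^M(\theta,\lambda)$ be the Kullback--Leibler divergence between $p(\cdot\,;M,\theta)$ and $p(\cdot\,;M,\lambda)$.

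\begin{theorem}\label{thm:lb}
Every uniformly good policy satisfies $\liminf_{T\to\infty}R^\pi(T)/\log T\ge C(\theta)$, where
\begin{equation}\label{eq:C}
C(\theta)=\inf\Big\{\sum_{M\ne M^\star}x_M\Delta^M:\ x\ge0,\ \ \sum_{M\ne M^\star}x_M\kl^M(\theta,\lambda)\ge1\ \text{ for all }\lambda\in B(\theta)\Big\}.
\end{equation}
\end{theorem}

This is \cite[Theorem 2]{LPT}, where the same constraints are grouped according to a matching that beats $M^\star$ under $\lambda$. We do not revisit the estimate of $C(\theta)$ in \cite[Theorem 3]{LPT}.

\subsubsection{Regret of $\epsilon$-\textsc{Greedy} algorithms}

Fix a set $\Acal$ of $A$ matchings such that every pair belongs to at least one of them, and let
$$
\bar\Delta=\frac1A\sum_{M\in\Acal}\Delta^M\le\Delta_{\max}.
$$
Let $T_e(t)=\sum_{s\le t}M_e(s)$. Let $\hat r_e(t)$ be the average of the $T_e(t)$ rewards observed on $e$ up to slot $t$, with any value in $[0,1]$ if $T_e(t)=0$. Algorithm~\ref{alg:greedy} is the policy of \cite{LPT}.

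\begin{algorithm}[ht]
\caption{$\epsilon$-\textsc{Greedy} with parameter $d>0$}
\label{alg:greedy}
\begin{algorithmic}
\FOR{$t\ge1$}
\STATE Put $\epsilon_t=\min(1,d/t)$ and find any $\hat M(t)\in\arg\max_{M\in\Mcal}M\bullet\hat r(t-1)$.
\STATE With probability $\epsilon_t$ draw $M(t)$ uniformly from $\Acal$; otherwise take $M(t)=\hat M(t)$.
\STATE Compute $\hat r(t)$ from the feedback.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
For every $d>8AL^2/\Delta_{\min}^2$,
\begin{equation}\label{eq:exact}
\RG(T)=d\,\bar\Delta\log T+O(1)\qquad\text{as }T\to\infty.
\end{equation}
In particular, the parameter $d=10(A+1)n^2/\Delta_{\min}^2$, which exceeds $10An^2/\Delta_{\min}^2$, gives
\begin{equation}\label{eq:orig}
\RG(T)\le10A\frac{\Delta_{\max}}{\Delta_{\min}^2}n^2\log T+O(1).
\end{equation}
\end{theorem}

The second statement is \cite[Theorem 4]{LPT} with an explicit parameter. The proof given there ends by taking an infimum over $d$, which does not by itself produce one admissible value; our choice of $d$ settles this point. The full interference bound of \cite{LPT}, with $\min(n,c)$ in place of $n$, follows from (\ref{eq:exact}) with $d=10AL^2/\Delta_{\min}^2$.

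The idea of the proof is as follows. To each pair we attach a non-negative quantity that is at least $1$ whenever the pair is overestimated by $\delta=\Delta_{\min}/(2L)$, and a similar one for underestimation. Each sample of the pair multiplies this quantity by a factor of mean at most $1-\delta^2/2$. Slot $t$ provides a sample with conditional probability at least $\epsilon_t/A$. The expectation therefore decays geometrically in $\sum_t\epsilon_t$, whatever the greedy steps do.

This argument does not use independence across pairs. Using it saves a factor of order $L$.

\begin{theorem}\label{thm:vector}
Relation (\ref{eq:exact}) holds for every $d\ge A(1+L/\Delta_{\min}^2)$. In particular, $d=2AL/\Delta_{\min}^2$ gives
$$
\RG(T)\le2A\frac{\Delta_{\max}}{\Delta_{\min}^2}L\log T+O(1).
$$
\end{theorem}

Under full interference, cyclic shifts provide a set $\Acal$ with $A=\max(n,c)$. The coefficient of $\Delta_{\max}\Delta_{\min}^{-2}\log T$ is then $2nc$, compared with $10nc\min(n,c)$ in \cite{LPT}. The price is that our bound on the $O(1)$ term in Theorem~\ref{thm:vector} grows at least exponentially in $nc$.

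\subsection{Bandit feedback}

Let $\kl_2^M(\theta,\lambda)$ be the divergence between the laws of $M\bullet r(t)$ under $\theta$ and under $\lambda$. Define $C_2(\theta)$ by (\ref{eq:C}) with $\kl_2^M$ in place of $\kl^M$. The proof of Theorem~\ref{thm:lb} does not depend on the type of feedback, so it also gives \cite[Theorem 5]{LPT}.

\begin{theorem}\label{thm:lb2}
Under bandit feedback, every uniformly good policy satisfies $\liminf_{T\to\infty}R^\pi(T)/\log T\ge C_2(\theta)$.
\end{theorem}

\section{Adversarial Bandit Problem}

In this section, following \cite{LPT}, $c\ge2$ is at least the chromatic number of $G$, and $\Mcal$ contains only the matchings that serve all $n$ links. The convex hull $\Pcal$ of $\{M/n:M\in\Mcal\}$ is then a set of probability vectors. Let $\mu^0$ be the average of $M/n$ over $\Mcal$, and let $\mu_{\min}=\min_en\mu^0_e>0$. Both algorithms of \cite{LPT} start from $q_0=\mu^0$. In slot $t$ they reweight $q_{t-1}$ into a probability vector $\tilde q_t$ and set $q_t=\arg\min_{q\in\Pcal}\kl(q,\tilde q_t)$.

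\subsection{Semi-bandit feedback: \textsc{ColorBand-1} Algorithm}

This algorithm draws $M(t)$ with mean $nq_{t-1}$, and uses
$$
\tilde r_e(t)=\frac{M_e(t)(1-r_e(t))}{nq_{t-1}(e)},\qquad \tilde q_t(e)\propto q_{t-1}(e)\exp(-\eta\tilde r_e(t)).
$$

\begin{theorem}
With $\eta=\sqrt{2\log\mu_{\min}^{-1}/(cT)}$, we have $R^{\textsc{ColorBand-1}}(T)\le n\sqrt{2cT\log\mu_{\min}^{-1}}$.
\end{theorem}

This is \cite[Theorem 6]{LPT}, where $c$ is misprinted in the numerator of $\eta$. The proof is the usual one for mirror descent, as in \cite{ABL,LPT}.

\medskip
\bp
The Pythagorean inequality for projections onto a closed convex set \cite[Theorem 3.1]{CS} gives $\kl(q,q_t)\le\kl(q,\tilde q_t)$ for all $q\in\Pcal$. Taking $q=\mu^0$ shows inductively that $q_t$ is positive. Now let $nq$ be the best static matching and put $\Phi_t=\kl(q,q_t)\ge0$, so that $\Phi_0\le\log\mu_{\min}^{-1}$. From $\log z\le z-1$ for $z>0$ and $\exp(-z)\le1-z+z^2/2$ for $z\ge0$,
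$$
\Phi_t-\Phi_{t-1}\le\eta\,q\bullet\tilde r(t)+\log\sum_eq_{t-1}(e)\exp(-\eta\tilde r_e(t))
\le\eta(q-q_{t-1})\bullet\tilde r(t)+\frac{\eta^2}2\sum_eq_{t-1}(e)\tilde r_e(t)^2.
$$
Given $\Fcal_{t-1}$, the variable $\tilde r_e(t)$ has mean $1-r_e(t)$ and second moment at most $1/(nq_{t-1}(e))$. Hence the right side has conditional mean at most $-\eta(q-q_{t-1})\bullet r(t)+\eta^2c/2$. Summing over $t$ bounds the regret by $n(\Phi_0/\eta+\eta cT/2)$.
\ep

\subsection{Bandit feedback: \textsc{ColorBand-2} Algorithm}

This algorithm draws $M(t)$ from a distribution $p_{t-1}$ whose only prescribed property is that its mean is $n((1-\gamma)q_{t-1}+\gamma\mu^0)$. Viewing matchings as column vectors, let $\Sigma^+$ be the pseudo-inverse of $\Sigma=\sum_Mp_{t-1}(M)MM^\top$. The algorithm uses
$$
\tilde r(t)=(M(t)\bullet r(t))\,\Sigma^+M(t),\qquad \tilde q_t(e)\propto q_{t-1}(e)\exp(\eta\tilde r_e(t)).
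$$
A regret of order $\sqrt T$ is asserted in \cite[Theorem 8]{LPT}. This cannot hold for all such distributions.

\begin{proposition}
Let $n=c=3$, with full interference. For all $\eta>0$ and $\gamma\in[0,1]$, there are rewards and admissible distributions $p_{t-1}$ for which the regret is $2T$.
\end{proposition}

\bp
The three cyclic permutation matrices $C_0,C_1,C_2$ partition the nine pairs. Let $r(t)$ be the matrix of a fixed transposition for all $t$. That transposition earns $3$ per slot, and each $C_k$ earns $1$. Suppose that $q_{t-1}$ is positive and constant on each $C_k$, as $q_0$ is. Then $p_{t-1}$ may be supported on the $C_k$, with weights $w_k>0$. Since $\Sigma C_k=3w_kC_k$, drawing $C_k$ gives $\tilde r(t)=C_k/(3w_k)$. So $\tilde q_t$ is again positive and constant on each $C_k$. It lies in $\Pcal$, hence equals $q_t$. By induction only the $C_k$ are ever played.
\ep

The proof in \cite{LPT} assumes in addition that $p_{t-1}$ has a uniform component of mass $\gamma$, which excludes this example. However, its variance estimate replaces $\sum_eM_e\tilde r_e^2$ by $(M\bullet\tilde r)^2$, and these differ by cross terms. We neither prove nor refute the bound under that additional assumption.

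\section{Conclusion}

The logarithmic regret of $\epsilon$-\textsc{Greedy} follows from a one-slot computation that treats the randomness of the rewards and of the exploration together. The computation uses only a lower bound on the conditional probability of sampling each pair, so it applies to any policy with randomized forced exploration. We do not know the smallest $d$ for which (\ref{eq:exact}) holds on a given instance.

\appendix

\section{Proof of Theorems \ref{thm:lb} and \ref{thm:lb2}}

Let $f(t)$ be the feedback in slot $t$, of either type, and let $p$ and $\kl^M$ refer to that type. Fix $\lambda\in B(\theta)$ such that all $\kl^M(\theta,\lambda)$ are finite. There are finitely many histories of length $T$. In the ratio of their probabilities under $\theta$ and $\lambda$, the factors contributed by the policy cancel. The logarithm $\Lambda$ of this ratio therefore satisfies
$$
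\Lambda=\sum_{t=1}^T\log\frac{p(f(t);M(t),\theta)}{p(f(t);M(t),\lambda)},\qquad
\EE_\theta[\Lambda]=\sum_{M\ne M^\star}\EE_\theta[T_M(T)]\,\kl^M(\theta,\lambda),
$$
where we conditioned on $M(t)$ and used $\kl^{M^\star}(\theta,\lambda)=0$. Put $N=T_{M^\star}(T)\in[0,T]$. A change of measure, Jensen's inequality, and the concavity of $\log(1+x)$ on $[0,T]$ give in turn
$$
\log\EE_\lambda[1+N]\ \ge\ \log\EE_\theta[(1+N)\exp(-\Lambda)]\ \ge\ \EE_\theta[\log(1+N)]-\EE_\theta[\Lambda]\ \ge\ \frac{\EE_\theta[N]}{T}\log(1+T)-\EE_\theta[\Lambda].
$$
Since the policy is uniformly good, the left side is $o(\log T)$ and $\EE_\theta[N]/T\to1$. Thus
\begin{equation}\label{eq:info}
\liminf_{T\to\infty}\sum_{M\ne M^\star}\frac{\EE_\theta[T_M(T)]}{\log T}\,\kl^M(\theta,\lambda)\ge1.
\end{equation}

We may assume that $\ell=\liminf R^\pi(T)/\log T$ is finite. We have $R^\pi(T)=\sum_{M\ne M^\star}\Delta^M\EE_\theta[T_M(T)]$ with all these gaps positive. Hence there is a sequence of horizons, not depending on $\lambda$, along which $\EE_\theta[T_M(T)]/\log T$ has a finite limit $x_M$ for each $M\ne M^\star$, and $\sum_{M\neq M^\star} x_M\Delta^M=\ell$. For any $\xi>0$, the vector $(x_M+\xi)$ is feasible in (\ref{eq:C}). Indeed, a constraint with finite divergences follows from (\ref{eq:info}), and any other constraint has an infinite left side. Letting $\xi\to0$ shows that the infimum in (\ref{eq:C}) is at most $\ell$.
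\ep

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\delta=\Delta_{\min}/(2L)\le1/2$ and $\kappa=\delta^2/(2A)$, so that the hypothesis reads $\kappa d>1$. Let $S_t=\sum_{s\le t}\epsilon_s=d\log t+O(1)$.

Fix a pair $e$ and $u\in\{-\delta,\delta\}$, and define
$$
X_t=u\,(r_e(t)-\theta_e-u),\qquad
W_t=\exp\Big(\sum_{s\le t}M_e(s)X_s\Big)=\exp\Big(T_e(t)\,u\,(\hat r_e(t)-\theta_e-u)\Big).
$$
As $r_e(t)\in[0,1]$ has mean $\theta_e$ and variance at most $1/4$, we have $|X_t|\le1$, $\EE[X_t]=-\delta^2$ and $\EE[X_t^2]\le\delta^2(1/4+\delta^2)\le\delta^2/2$. The inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ then gives $\EE[\exp(X_t)]\le1-\delta^2/2$.

In slot $t$, the process $W$ is multiplied by $\exp(X_t)$ if $e\in M(t)$, and is unchanged otherwise. Given $\Fcal_{t-1}$, the event $e\in M(t)$ has probability at least $\epsilon_t/A$, and $X_t$ is independent of $(\Fcal_{t-1},M(t))$. Therefore
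\begin{equation}\label{eq:contract}
\EE[W_t\mid\Fcal_{t-1}]\le(1-\kappa\epsilon_t)\,W_{t-1},\qquad\text{and so}\qquad\EE[W_t]\le\exp(-\kappa S_t).
\end{equation}

If $\hat M(t+1)\ne M^\star$, Lemma~\ref{lem:stab} gives a pair with $|\hat r_e(t)-\theta_e|\ge\delta$. For this pair, and for $u$ with the sign of $\hat r_e(t)-\theta_e$, we have $W_t\ge1$, even if $T_e(t)=0$. Summing (\ref{eq:contract}) over the $2nc$ choices of $(e,u)$ yields
$$
\PP[\hat M(t+1)\ne M^\star]\le2nc\,\exp(-\kappa S_t)=O(t^{-\kappa d}),
$$
which is summable in $t$. Separating exploration from greedy slots, we obtain
\begin{equation}\label{eq:split}
0\le\RG(T)-\bar\Delta S_T\le\Delta_{\max}\sum_{t\ge1}\PP[\hat M(t)\ne M^\star]<\infty,
\end{equation}
and this proves (\ref{eq:exact}).

Finally, $\Acal$ covers $M^\star$, so $\sum_{M\in\Acal}M\bullet\theta\ge\mu^\star=\Delta_{\max}$. Hence $\bar\Delta\le(1-1/A)\Delta_{\max}$, and $(A+1)\bar\Delta\le A\Delta_{\max}$. Taking $d=10(A+1)n^2/\Delta_{\min}^2$ in (\ref{eq:exact}) gives (\ref{eq:orig}).
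\ep

\section{Proof of Theorem \ref{thm:vector}}

We repeat the previous argument with a vector $u\in\mathbb R^{n\times c}$ and the process
$$
W_t(u)=\exp\Big(4\sum_eT_e(t)\,u_e\,(\hat r_e(t)-\theta_e-u_e)\Big).
$$
Hoeffding's lemma \cite{H} states that $\EE[\exp(s(Y-\EE Y))]\le\exp(s^2/8)$ for any random variable $Y\in[0,1]$ and any real $s$. Put $g(y)=1-\exp(-2y)$. By this lemma and independence across pairs, given $\Fcal_{t-1}$ and $M(t)=M$, the ratio $W_t(u)/W_{t-1}(u)$ has mean at most $1-g(\sum_{e\in M}u_e^2)$. On $[0,\infty)$ the function $g$ is non-negative, increasing and subadditive. Since $\Acal$ covers all pairs,
$$
\frac{\EE[W_t(u)\mid\Fcal_{t-1}]}{W_{t-1}(u)}\le1-\frac{\epsilon_t}A\sum_{M\in\Acal}g\Big(\sum_{e\in M}u_e^2\Big)\le1-\frac{\epsilon_t}A\,g(\|u\|_2^2).
$$
Hence $\EE[W_t(u)]\le\exp(-g(\|u\|_2^2)S_t/A)$.

Let $\rho_0=\Delta_{\min}/\sqrt{2L}$. As $1-\exp(-y)>y/(1+y)$ for $y>0$, the hypothesis on $d$ implies $d\,g(\rho_0^2)>A$. Choose $\rho\in(0,\rho_0)$ with $d\,g(\rho^2)>A$, and put $h=(\rho_0-\rho)/\sqrt{nc}$. Let $U$ be the finite set of vectors $u\in[-1,1]^{n\times c}$ with entries in $h\mathbb Z$ and $\|u\|_2\ge\rho$.

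If $\hat M(t+1)\ne M^\star$, then $\|\hat r(t)-\theta\|_2\ge\rho_0$ by Lemma~\ref{lem:stab}. Round each entry of $\hat r(t)-\theta$ towards zero to a multiple of $h$. The resulting vector $u$ lies in $U$ and satisfies $u_e(\hat r_e(t)-\theta_e-u_e)\ge0$ for every $e$, so that $W_t(u)\ge1$. Therefore
$$
\PP[\hat M(t+1)\ne M^\star]\le|U|\exp(-g(\rho^2)S_t/A)=O\big(t^{-d\,g(\rho^2)/A}\big).
$$
This is summable, and (\ref{eq:exact}) follows as in (\ref{eq:split}). The value $d=2AL/\Delta_{\min}^2$ is allowed because $\Delta_{\min}\le1\le L$.
\ep

\end{document}
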